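# Near-Optimal Instrument Choice for Fuzzy Regression Discontinuity Designs with an Unknown, Nonsmooth First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fuzzy regression discontinuity and related designs in which the baseline and the treatment effect are smooth, but the first stage is unknown and need not be. The treatment is binary and endogenous, and the distribution of the forcing variable is known. The hypotheses are convex, with effect functions that are close relative to an entropy bound. The first stage is nearly constant on cells holding slightly more than $\log n$ observations, and otherwise ranges over an arbitrary class. We bound the worst-case power of any valid test. The bound is the one for a known first stage, with the first stage replaced by its posterior mean under a least favorable prior. It holds even when the optimal instrument cannot be estimated consistently. At powers above one half, a split-sample linear instrumental variables test attains the bound with $(2+\varepsilon)n$ observations in place of $n$. The general construction is not computationally practical. If the first stage has bounded variation and the hypothesized effect functions differ by $o(n^{-1/6})$, a simple plug-in rule attains, at such powers, the power of an oracle that knows the first stage. The exponent $1/6$ is sharp.

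**Keywords:** *Fuzzy Regression Discontinuity, Optimal Instruments, Efficiency Bounds, Sample Splitting*

## 1 Introduction

A fuzzy regression discontinuity (RD) design identifies a causal effect because the probability of treatment, the first stage, changes more abruptly with the forcing variable than the other determinants of the outcome do (Hahn, Todd and Van der Klaauw, 2001). The same reasoning underlies kink designs (Card, Lee, Pei and Weber, 2015) and designs with an unknown threshold (Porter and Yu, 2015). Standard methods take the first stage to be smooth apart from one singularity of known type (Calonico, Cattaneo and Titiunik, 2014; Noack and Rothe, 2024). Waivers, waiting lists and undocumented secondary rules can make it much less regular.

Imbens and Kalyanaraman (2010, IK below) derive the optimal bandwidth for the fuzzy RD estimator and a rule with an "asymptotic no-regret" property. They use one bandwidth for the numerator and the denominator. As a result, the curvatures of the outcome regression and of the first stage enter their bias formula through a single linear combination. When the baseline and the effect are smooth, the curvature of the first stage cancels from that combination. This suggests that the first stage need not be smooth at all.

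Without that smoothness, the problem changes from choosing a bandwidth to choosing an instrument. Every irregularity of the first stage carries information about the effect, but the data may reveal only some of them. We ask how much of this information can be used, and whether the linear form of the RD estimator is adequate for using it.

Existing efficiency theory does not settle these questions. Donoho (1994) and Armstrong and Kolesár (2018) show that linear procedures are optimal or nearly so in convex models. With an unknown first stage the model is not convex. The theory of optimal instruments (Chamberlain, 1987; Newey, 1990) treats instruments that can be estimated consistently. Optimality results for many instruments (Hahn, 2002; Chioda and Jansson, 2009) concern Gaussian linear models.

We make three contributions. All require a binary treatment, a known distribution of the forcing variable, convex hypotheses with nearby effect functions, and a first stage that varies little between close neighbors (Assumptions 3.1–3.4).

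(i) We bound the worst-case power of every valid test, for an arbitrary class of first stages (Theorem 3.1).

(ii) At powers above one half, split-sample linear instrumental variables (IV) tests attain the bound at the cost of a factor $2+\varepsilon$ in sample size. Any valid test is matched in this sense by one linear IV test at all first stages simultaneously (Theorem 4.1).

(iii) For first stages of bounded variation, even the factor two disappears when the hypothesized effect functions differ by $o(n^{-1/6})$ (Theorem 5.1). The exponent is sharp (Proposition 6.2).

To our knowledge, (i) and (ii) are new also for a constant effect with many discrete instruments.

## 2 Basic model

We observe independent and identically distributed triples $(X_i,W_i,Y_i)$. The forcing variable $X_i$ has a known distribution $P$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$. The treatment $W_i$ is binary. The first stage

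$$p(x)=\Pr(W_i=1\mid X_i=x)$$

is known only to lie in a class $\mathcal P$. Outcomes satisfy

$$Y_i=\mu(X_i)+\tau(X_i)W_i+U_i,\qquad \mathbb E[U_i\mid X_i]=0. \tag{2.1}$$

The error may depend on $W_i$ in any way.

In terms of potential outcomes, (2.1) holds with $\mu(x)=\mathbb E[Y_i(0)\mid X_i=x]$ and $\tau(x)$ equal to the effect on the treated at $x$. The restrictions on $\mu$ and $\tau$ give the model its content.

The model also contains the usual fuzzy design with threshold zero. Suppose the outcome regressions $m_\pm$ and first stages $p_\pm$ on the two sides extend smoothly across zero, with $p_+\ne p_-$. Then (2.1) holds with the smooth functions

$$\tau=\frac{m_+-m_-}{p_+-p_-},\qquad \mu=m_--\tau p_-,$$

and $\tau(0)$ is the usual estimand. The IK bias is proportional to the jump in $m''-\tau(0)p''$. This equals the jump in $\tau''p+2\tau'p'$, which does not involve $p''$.

We test $(\mu,\tau)\in\mathcal A_0$ against $(\mu,\tau)\in\mathcal A_1$. The set of differences is

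$$\mathcal D=\{(\nu,\delta)=(\mu_1-\mu_0,\ \tau_1-\tau_0):\ (\mu_k,\tau_k)\in\mathcal A_k\}.$$

All of $P$, $\mathcal P$, $\mathcal A_0$ and $\mathcal A_1$ may change with the sample size $n$. In the two leading examples, $|\mu|$, $|\mu'|$ and $|\mu''|$ are bounded by a constant $B$, and the hypotheses are $\theta=\theta_0$ and $\theta=\theta_0+t$ with $t>0$.

**Example 1 (varying effect).** $X_i$ is uniform on a window $[-w,w]$ around the threshold, $|\tau'|$ and $|\tau''|$ are bounded by $B$, and $\theta=\tau(0)$.

**Example 2 (constant effect).** $X_i$ is uniform on $[0,1]$ and $\tau\equiv\theta$. No threshold is specified.

Fix $\alpha\in(0,1/2)$, let $z_\alpha=\Phi^{-1}(1-\alpha)$, and let $\sigma^2$ bound the error variance. Given weights $\omega_i$ with Euclidean norm $|\omega|$, the *linear IV test* rejects if

$$\inf_{(\mu,\tau)\in\mathcal A_0}\ \sum_i\omega_i\big(Y_i-\mu(X_i)-\tau(X_i)W_i\big)>z_\alpha\,\sigma\,|\omega|. \tag{2.2}$$

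The associated estimator is

$$\hat\theta=\frac{\sum_i\omega_iY_i}{\sum_i\omega_iW_i}. \tag{2.3}$$

With local linear weights, this is the estimator studied by IK. We call the test *split-sample* if its weights depend on the data only through the forcing variables and a separate training sample of pairs $(X_i,W_i)$.

## 3 Power Criterion and an Efficiency Bound

In this section we define the criterion and state the bound.

### 3.1 Power criterion

A sequence of tests $\phi$ has *level $\alpha$ on $\mathcal P$* if its rejection probability is at most $\alpha+o(1)$, uniformly over $\mathcal A_0$, $\mathcal P$ and the error distributions allowed below. Its *guaranteed power* $\beta(\phi,p)$ at the first stage $p$ is the infimum of its rejection probability over $\mathcal A_1$ and those error distributions.

Let $\pi$ be a finitely supported prior on $\mathcal P$, and let $D_m$ consist of $m$ pairs $(X_i,W_i)$. Write $\bar p_m=\mathbb E[p\mid D_m]$ for the posterior mean. Define the *usable information*

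$$I_m(\mathcal P)=n\inf_{(\nu,\delta)\in\mathcal D}\ \inf_\pi\ \mathbb E\,\|\nu+\delta\,\bar p_m\|^2. \tag{3.1}$$

For a known first stage this reduces to

$$I(p)=n\inf_{\mathcal D}\|\nu+\delta p\|^2,$$

the squared distance between the hypotheses that appears in the convex theory. In general,

$$\mathbb E\|\nu+\delta\bar p_m\|^2=\mathbb E\|\nu+\delta p\|^2-\mathbb E\|\delta(p-\bar p_m)\|^2 .$$

Thus (3.1) deducts from the oracle's information the Bayes risk of a prediction problem that involves no outcomes.

### 3.2 The bound

The following assumptions are used throughout.

**Assumption 3.1:** *The allowed error distributions are all those satisfying (2.1) with $\mathbb E[U_i^2\mid X_i]\le\sigma^2$ and $\mathbb E[|U_i|^3\mid X_i]\le\kappa$, for constants $\sigma>0$ and $\kappa\ge8\sigma^3$.*

**Assumption 3.2:** *$\mathcal A_0$ and $\mathcal A_1$ are nonempty and convex. On $\mathcal D$, $|\nu|$ is bounded by a constant and $|\delta|\le d$, where $d=d_n>0$.*

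**Assumption 3.3:** *The support of $X_i$ has a partition into cells with probabilities $q_j$ such that $n\min_jq_j/\log n\to\infty$. With $f^\circ$ denoting the cell averages of a function $f$,*

$$\sup_{\mathcal D}\big(\|\nu-\nu^\circ\|_\infty+\|\delta-\delta^\circ\|_\infty\big)+d\,\sup_{p\in\mathcal P}\|p-p^\circ\|=o(n^{-1/2}).$$

**Assumption 3.4:** *$\mathcal D$ can be covered by $e^H$ sup-norm balls of radius $o(n^{-1/2})$, where $d^2(H+\log n)\log n\to0$.*

Assumption 3.3 lets the first stage take unrelated values on nearly $n/\log n$ cells. Some condition of this kind is needed. If $\mathcal P$ consists of all zero-one functions of a continuous forcing variable, $W_i$ is a valid instrument for itself, although other units do not help to predict it.

In the examples, take $J=\lfloor n/\log^2n\rfloor$ cells of equal length. A first stage with total variation at most $V$ has $\|p-p^\circ\|^2\le V/J$. Functions with two bounded derivatives have sup-norm entropy $O(e^{-1/2})$ at radius $e$ (Van der Vaart and Wellner, 1996, Theorem 2.7.1). Using the radius $n^{-1/2}/\log n$, we obtain the following for fixed $V$.

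- In Example 1, $d=t+2Bw$ and $H=O(wn^{1/4}\log^{1/2}n+\log n)$. Let the window $w=N^{-r}$ be cut from a sample of size $N$, so that $n\asymp Nw$, and let $t\le w$. The assumptions hold for $1/13<r<1$. The window can therefore be much wider than the usual bandwidth $N^{-1/5}$. Comparisons are among procedures that use only this window.
- In Example 2, $d=t$ and $H=O(n^{1/4}\log^{1/2}n)$. The assumptions hold for $t=n^{-r}$ with $r>1/8$.

**Theorem 3.1:** (EFFICIENCY BOUND)

*Suppose Assumptions 3.1–3.4 hold, and $\limsup I_{\lceil(1+\varepsilon)n\rceil}(\mathcal P)\le\lambda^2$ for some $\varepsilon>0$ and $\lambda\ge0$. Then every sequence of tests based on $n$ observations with level $\alpha$ on $\mathcal P$ satisfies*

$$\limsup_{n\to\infty}\ \inf_{p\in\mathcal P}\beta(\phi,p)\le\Phi(\lambda/\sigma-z_\alpha). \tag{3.2}$$

The class $\mathcal P$ need not be convex or invariant, and the posterior can be far from Gaussian. A test could try to beat (3.2) by using the outcomes to learn the first stage. It could also spend its level on unusually informative treatment samples. The proof shows that under a least favorable prior neither helps by more than $\varepsilon n$ additional treatment observations would.

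## 4 Attaining the Bound

In this section we construct an instrument from the training sample and establish its properties.

### 4.1 Proposed instrument

An instrument is a step function $\gamma$, with value $\gamma_j$ on cell $j$. If the test sample has $n_j$ units in cell $j$, each receives the weight

$$\omega_i=q_j\gamma_j/n_j. \tag{4.1}$$

The strength of the instrument at $p$ is

$$s(\gamma,p)=\sqrt n\,\inf_{\mathcal D}\ \langle\gamma,\ \nu^\circ+\delta^\circ p^\circ\rangle .$$

We seek an instrument of norm at most one whose strength is about $\sqrt{I_m(\mathcal P)}$ with high probability, for every $p\in\mathcal P$.

The dual of (3.1) supplies a predictor for each $(\nu,\delta)$. Its guarantee holds only in expectation, so it may perform well only on rare samples. We therefore apply these predictors to many perturbed copies of one training sample. Because $d$ is small, a small validation sample can select from a very long list of candidates.

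### 4.2 Algorithm for instrument selection

Fix $\varepsilon\in(0,1]$ and an integer $m$ of the same order as $n$.

**Step 1: Minimax predictors**

Choose a net $\mathcal N\subset\mathcal D$ with at most $e^H$ points and radius $o(n^{-1/2})$. For each $(\nu,\delta)\in\mathcal N$, put $f_p=\nu^\circ+\delta^\circ p^\circ$. Choose a rule $g_{\nu,\delta}$, mapping $D_m$ to a step function, that maximizes

$$\inf_{p\in\mathcal P}\ \mathbb E_p\big[\,\|f_p\|^2-\|f_p-g\|^2\,\big]. \tag{4.2}$$

**Step 2: A list of candidates**

Take $M=\lceil(1+\varepsilon/2)m\rceil$ training pairs and set $\eta=\varepsilon/8$. A *perturbed copy* treats the pairs independently. With probability $1/M$, a pair is replaced by an artificial one, with $X\sim P$ and $W$ an independent fair coin. Otherwise the pair is deleted with probability $\eta$ and kept with probability $1-\eta$.

Make $R=\lceil(H+\log n)/\vartheta\rceil$ copies, where

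$$\vartheta=e^{-4}\big(n^{-3}e^{-H}\big)^{100(\log M)/\eta}.$$

Apply every $g_{\nu,\delta}$ to the first $m$ pairs of every copy that has that many. Scale the nonzero results to norm one. The list $\Gamma$ consists of these functions and zero.

**Step 3: Selection**

From $\lfloor\varepsilon m/3\rfloor$ further pairs, compute the cell means $\hat p$ of the treatment. Choose $\hat\gamma$ to maximize $s(\gamma,\hat p)$ over the convex hull of $\Gamma$. Apply the test (2.2), with the weights (4.1), to $n$ new units.

For large $n$, training uses at most $(1+\varepsilon)m$ units and none of their outcomes.

### 4.3 Properties of algorithm

**Theorem 4.1:** (NEAR-OPTIMALITY OF LINEAR IV TESTS)

*Suppose Assumptions 3.1–3.4 hold. Then:*

*(i) The test $\psi$ of Section 4.2 has level $\alpha$ on the class of all first stages.*

*(ii) If $\liminf I_m(\mathcal P)\ge\lambda^2$ and $\lambda>z_\alpha\sigma$, then*

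$$\liminf_{n\to\infty}\ \inf_{p\in\mathcal P}\beta(\psi,p)\ge\Phi(\lambda/\sigma-z_\alpha).$$

*(iii) Let $\phi$ be any sequence of tests based on $n$ observations with level $\alpha$ on $\mathcal P$, and let $0<\varepsilon<1/2$. There is a split-sample linear IV test $\psi$, based on at most $(2+\varepsilon)n$ observations and with level $\alpha$ on all first stages, such that for all large $n$*

$$\beta(\psi,p)\ge\beta(\phi,p)-\varepsilon\quad\text{for every }p\in\mathcal P\text{ with }\beta(\phi,p)\ge\tfrac12+\varepsilon .$$

Theorem 3.1 and part (ii) determine the sample size needed for a given power above one half, up to a factor $2+\varepsilon$. Part (iii) is stronger than a minimax statement. The competing test may be nonlinear, may use every observation twice, and may be designed for particular first stages. One linear IV test, which depends on $\phi$ but not on $p$, matches it at all of them.

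### 4.4 Relation to other procedures

For an exogenous treatment, Imbens and Wager (2019) compute minimax linear RD weights. Armstrong, Kolesár and Kwon (2026) show that optimal weights are residuals from a penalized regression of the treatment. Noack and Rothe (2024) give bias-aware Anderson–Rubin tests for the fuzzy design under smoothness bounds on both the outcome regression and the first stage. The test (2.2) combines their principle with sample splitting (Angrist and Krueger, 1995; Dufour and Jasiak, 2001). Guo, Zheng and Bühlmann (2022) also identify effects from learned nonlinearities of the first stage.

Posterior means of first-stage parameters appear in the random effects approach of Chamberlain and Imbens (2004). They also appear in efficient scores for models with independent incidental parameters (Lindsay, 1983; Bickel and Ritov, 1987). Mikusheva and Sun (2022) find the instrument strength needed for consistent testing with many unstructured instruments. Theorems 3.1 and 4.1 allow an arbitrary class of first stages together with convex nonparametric nuisance functions.

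## 5 Extensions

We first give a simple rule for first stages of bounded variation, and then turn to estimation.

### 5.1 A plug-in rule with no regret

Let the step function $\hat p$ estimate the first stage from a training sample. The *plug-in instrument* is the element of smallest norm in the closure of

$$\{\nu^\circ+\delta^\circ\hat p:(\nu,\delta)\in\mathcal D\}.$$

It solves a convex program. In Example 2 it is the residual from projecting $t\hat p$ on the cell averages of the smooth functions $\nu$.

**Theorem 5.1:** (NO REGRET)

*Suppose Assumptions 3.1–3.4 hold, $X_i$ is scalar, all $p\in\mathcal P$ have total variation at most a constant $V$, and $d=o(n^{-1/6})$. There is a plug-in test $\psi$, using $n$ observations in total, with level $\alpha$ on all first stages and the following property. If $p_n\in\mathcal P$, $\liminf I(p_n)\ge\lambda^2$ and $\lambda>z_\alpha\sigma$, then*

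$$\liminf_{n\to\infty}\beta(\psi,p_n)\ge\Phi(\lambda/\sigma-z_\alpha).$$

*If $I(p_n)\to\lambda^2$, no level-$\alpha$ test that knows $p_n$ has higher limiting guaranteed power.*

The rule is not told whether the first stage has jumps, kinks or steep continuous stretches, or where they are.

### 5.2 Estimation

Suppose, as in both examples, that $(\mu,\tau-\theta)$ lies in a convex set $\mathcal S=-\mathcal S$, and that the hypotheses are $\theta=\theta_0$ and $\theta=\theta_0+t$. Then $\mathcal D$ and the instrument do not depend on $\theta_0$.

**Corollary 5.1:** (ESTIMATION ERROR)

*(i) Under the conditions of Theorem 3.1, every estimator based on $n$ observations misses $\theta$ by $t/2$ or more with worst-case probability at least $\Phi(-\lambda/2\sigma)-o(1)$.*

*(ii) Under the conditions of Theorem 4.1(ii) or Theorem 5.1, with any $\lambda>0$, the estimator (2.3) does so with probability at most $2\Phi(-\lambda/2\sigma)+o(1)$. Moreover, $\hat\theta-\theta=O_p(t)$.*

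## 6 Two Illustrations

### 6.1 The usual rate with a nonsmooth first stage

**Proposition 6.1:** *In Example 1, let $w=N^{-r}$ with $1/7<r\le1/5$, and let $n\asymp Nw$. Suppose $p$ has total variation at most $V$, with $p\le c_0$ to the left of zero and $p\ge c_1$ to the right, for constants $c_0<c_1$. For a large enough constant $C$, the plug-in estimator with $t=CN^{-2/5}$ satisfies $\hat\theta-\tau(0)=O_p(N^{-2/5})$, uniformly.*

The local linear ratio does not have this property. Take $\mu=0$, $\tau(x)=Bx$ and $p(x)=1_{x\ge0}(1+\sqrt x)/2$. With the edge kernel its bias has exact order $h^{3/2}$, so its best rate over deterministic bandwidths is $N^{-3/8}$.

### 6.2 Information that cannot be used

**Proposition 6.2:** *In Example 2, let $t=n^{-r}$ with $1/8<r<1/6$. There are classes $\mathcal P$ of increasing first stages, with values in $[1/4,3/4]$, such that*

$$\inf_{p\in\mathcal P}I(p)\to\infty\qquad\text{and}\qquad I_{2n}(\mathcal P)\to0 .$$

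*A test that knows the first stage has guaranteed power tending to one. Every test with level $\alpha$ on $\mathcal P$ has worst-case power at most $\alpha+o(1)$.*

## 7 Conclusion

Under Assumptions 3.1–3.4, the cost of not knowing the first stage is governed by how well the treatment can be predicted from the forcing variable. Linear IV procedures recover the usable information, up to a factor of about two in sample size. For first stages of bounded variation and effect differences below $n^{-1/6}$, they recover all of the oracle's information.

We do not know whether the factor two can be removed in general. The algorithm of Section 4.2 shows what is attainable, but it requires minimax predictors and a list of superpolynomial length. Our optimality results also take $P$, the variance bound and the smoothness bounds as given, and they do not cover effect functions that differ by a fixed amount.

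## Appendix

Assumptions 3.1–3.4 hold throughout. Remainders are uniform over first stages, hypotheses and error distributions.

We use two preliminary facts. First, Chernoff's inequality and Assumption 3.3 imply that, in a sample of size $v$ of order $n$,

$$\text{every cell count is }(1+o(1))\,vq_j,\ \text{ except with probability }o(1/n). \tag{A.1}$$

Second, for a given $(\nu,\delta)$, write

$$f_p=\nu^\circ+\delta^\circ p^\circ,\qquad \bar f_m=\mathbb E[f_p\mid D_m],\qquad J_m=J_m(\nu,\delta)=n\inf_\pi\mathbb E\|\bar f_m\|^2 .$$

By Jensen's inequality, $J_m$ is nondecreasing in $m$. Assumption 3.3 gives

$$\|\nu+\delta p-f_p\|=o(n^{-1/2}),\qquad\text{and hence}\qquad\sqrt{I_m(\mathcal P)}=\inf_{\mathcal D}\sqrt{J_m}+o(1). \tag{A.2}$$

We prove Theorem 4.1(i) and (ii) first, because the proof of Theorem 3.1 uses the algorithm.

**Lemma A.1:** (DUALITY) *The maximum in (4.2) is attained and equals $J_m/n$.*

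**Proof:** Let $\Lambda$ be the product of $P$ and the law of a fair coin. The law $Q_p$ of $(X_i,W_i)$ satisfies $Q_p\le2\Lambda$.

Projecting $g$ on the compact convex set $\{\nu^\circ+\delta^\circ a:\ a\text{ a step function},\ 0\le a\le1\}$ cannot lower (4.2). The rules with values in this set form a weakly compact convex subset of $L^2(\Lambda^m)$. Averaged over a prior $\pi$, the payoff is concave and continuous in $g$, hence weakly upper semicontinuous. It is affine in $\pi$.

Under these conditions the minimax theorem (Fan, 1953) allows us to exchange the maximum over $g$ and the infimum over $\pi$. For given $\pi$, the maximizer is $\bar f_m$ and the value is $\mathbb E\|\bar f_m\|^2$. $\square$

The next lemma is a form of reverse hypercontractivity (see Mossel, Oleszkiewicz and Sen, 2013). Its perturbation does not require fresh draws from the unknown distribution. The proof follows the relative entropy approach to such inequalities (Beigi and Nair, 2016).

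**Lemma A.2:** (PERTURBED COPIES) *Let $Q\le2\Lambda$, $0<\eta\le1/2$ and $M\ge3$. Let $Z\sim Q^M$, and let $Z'$ be a perturbed copy, with deleted entries recorded as $\varnothing$. Let $Q'$ be the law that puts mass $\eta$ on $\varnothing$ and equals $(1-\eta)Q$ elsewhere. For all events $E$ and $A$,*

$$\Pr(Z\in E,\ Z'\in A)\ge e^{-3}\big[Q^M(E)\,Q'^M(A)\big]^{100(\log M)/\eta}.$$

**Proof:** Consider one coordinate first. Let $S$ and $S'$ be laws for which

$$\Delta=\mathrm{KL}(S\|Q)+\mathrm{KL}(S'\|Q')$$

is finite. We construct a coupling of $S$ and $S'$ whose divergence from the law of $(Z_1,Z'_1)$ is at most

$$100\,\Delta\,(\log M)/\eta+3/M. \tag{A.3}$$

Write $S=bQ$, and $S'=(1-\eta)aQ$ away from $\varnothing$. Let $F(y)=y\log y-y+1$, so that $F(y)\ge(\sqrt y-1)^2$. We have $\int F(b)\,dQ=\mathrm{KL}(S\|Q)$ and $(1-\eta)\int F(a)\,dQ\le\mathrm{KL}(S'\|Q')$. Therefore

$$\int(\sqrt a-\sqrt b)^2dQ\le4\Delta .$$

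Define

$$k=\min\{(1-\eta)a,\ b\},\qquad u=(1-\eta)a-k,\qquad x=\int u\,dQ,\qquad v=x+S'(\varnothing).$$

Draw a point from $S$ and keep it with probability $k/b$. The overall probability of not keeping it is $1-\int k\,dQ=v$. In that case, delete it with probability $S'(\varnothing)/v$, and otherwise replace it by a draw from $uQ/x$. The output has law $S'$.

Recording which of the three actions was taken can only increase the divergence. Let $\mathrm{kl}$ denote binary divergence. Since $\eta\,dQ/d\Lambda\le1$, the chain rule bounds the divergence by

$$\mathrm{KL}(S\|Q)+\int b\,\mathrm{kl}(k/b,\,1-\eta)\,dQ+\int u\log\frac{Mu}{v}\,dQ+\frac2M . \tag{A.4}$$

For the second term, put $a'=k/(1-\eta)$. This lies between $a$ and $b$ and is at most $2b$. Bounding $\mathrm{kl}$ by the chi-squared divergence gives

$$b\,\mathrm{kl}(k/b,1-\eta)\le\frac{(a'-b)^2}{\eta b}\le\frac{6}{\eta}(\sqrt a-\sqrt b)^2 .$$

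The second term is thus at most $24\Delta/\eta$.

For the third term, note that $u>0$ implies $a-b\ge\max(u,\eta a)$. There $(\sqrt a-\sqrt b)^2\ge\eta u/4$, and so $x\le16\Delta/\eta$. Next,

$$x\log(1/v)\le x\log(1/x)\le x\log M+1/M .$$

Finally, $u\log u\le2u$ where $a\le e^2$, and $u\log u\le2(1-\eta)F(a)$ elsewhere. The third term is therefore at most

$$(2\log M+2)\,x+2\,\mathrm{KL}(S'\|Q')+1/M .$$

Adding these bounds proves (A.3).

Now suppose $E$ and $A$ have positive probability. Generate sequences from $Q^M(\cdot\mid E)$ and $Q'^M(\cdot\mid A)$ one coordinate at a time, coupling the two conditional laws as above at each step. Each sequence has the required law. By the chain rule, their joint divergence from the law of $(Z,Z')$ is at most

$$\frac{100\log M}{\eta}\,\log\frac1{Q^M(E)\,Q'^M(A)}+3 .$$

The coupling is supported on $E\times A$, so this divergence is at least $-\log\Pr(Z\in E,Z'\in A)$. $\square$

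**Lemma A.3:** (VALIDATION) *Let $\Gamma$ be a set of step functions of norm at most one, with $\log|\Gamma|=O((H+\log n)\log n)$. Let $\hat p$ be the cell means from an independent sample of size $v$ of order $n$. Then $s(\gamma,\hat p)-s(\gamma,p)=o_p(1)$, uniformly over the convex hull of $\Gamma$.*

**Proof:** Condition on cell memberships satisfying (A.1). The treatments in cell $j$ are then independent with mean $p_j^\circ$. Since $\|\gamma\delta^\circ\|\le d$, Hoeffding's inequality gives

$$\Pr\big(\sqrt n\,|\langle\gamma\delta^\circ,\hat p-p^\circ\rangle|>y\big)\le2\exp\{-vy^2/(nd^2)\}.$$

By Assumption 3.4, the sum of these bounds over $\Gamma\times\mathcal N$ tends to zero for each $y>0$. Passing from $\mathcal N$ to $\mathcal D$ costs $o(1)$. Linearity extends the bound to the convex hull. $\square$

**Lemma A.4:** (STRENGTH OF THE SELECTED INSTRUMENT) *Let $\lambda_n\ge0$ be bounded, with $\lambda_n^2\le\inf_{\mathcal D}J_m$. Then $\|\hat\gamma\|\le1$ and $s(\hat\gamma,p)\ge\lambda_n-o_p(1)$, uniformly in $p\in\mathcal P$.*

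**Proof:** The list $\Gamma$ satisfies the size condition of Lemma A.3. It therefore suffices to show that, with probability tending to one, its convex hull contains an instrument of strength $\lambda_n-o(1)$. Put $\xi=n^{-1/4}$. If $\lambda_n\le\xi$, the zero function will do, so assume $\lambda_n>\xi$.

Fix $p$ and $(\nu,\delta)\in\mathcal N$. Write $g=g_{\nu,\delta}$ and $\gamma=g/\|g\|$, with $0/0=0$. Call a sample of size $m$ *successful* if $\sqrt n\langle\gamma,f_p\rangle\ge\lambda_n-\xi$.

We have $2\langle g,f_p\rangle-\|g\|^2\le\langle\gamma,f_p\rangle_+^2$, and $\|f_p\|$ is bounded by a constant $C$. Lemma A.1 gives

$$\lambda_n^2\le(\lambda_n-\xi)^2+nC^2\Pr(\text{success}).$$

Thus $\Pr(\text{success})\ge\xi^2/(nC^2)\ge2n^{-2}$ for large $n$.

Apply Lemma A.2 with $Q=Q_p$. Let $A$ be the event that a copy has at least $m$ pairs and that the first $m$ are successful. Since $(1-\eta)(1+\varepsilon/2)>1$, we have $Q'^M(A)\ge n^{-2}$ for large $n$. Let

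$$E=\{z:\Pr(Z'\in A\mid Z=z)<\vartheta\}.$$

Then $\Pr(Z\in E,Z'\in A)\le\vartheta$, and the lemma forces $Q^M(E)<e^{-H}/n$. Outside $E$, all $R$ copies fail with probability at most $e^{-R\vartheta}\le e^{-H}/n$.

A union bound over $\mathcal N$ shows that, with probability at least $1-2/n$,

$$\inf_{\mathcal D}\ \max_{\gamma\in\Gamma}\ \sqrt n\,\langle\gamma,\nu^\circ+\delta^\circ p^\circ\rangle\ge\lambda_n-o(1).$$

The expression is bilinear and $\mathcal D$ is convex. By the minimax theorem, the left side equals the maximum of $s(\gamma,p)$ over the convex hull of $\Gamma$. $\square$

**Lemma A.5:** (SIZE AND POWER) *Let the step function $\gamma$ be independent of a test sample of size $(1+o(1))n$. The test (2.2) with weights (4.1) has level $\alpha$ on all first stages. Suppose also that, for some $\lambda>0$, $\gamma\neq0$ with probability tending to one and $s(\gamma,p)/\|\gamma\|\ge\lambda-o_p(1)$. Then*

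$$\inf_{\mathcal D}\sum_i\omega_i\big(\nu(X_i)+\delta(X_i)W_i\big)\ge(\lambda-o_p(1))\,|\omega| . \tag{A.5}$$

*If in addition $\lambda>z_\alpha\sigma$, the guaranteed power is at least $\Phi(\lambda/\sigma-z_\alpha)-o(1)$.*

**Proof:** The test does not reject if $\gamma=0$. Otherwise scale $\gamma$ to norm one. By (A.1), $|\omega|^2=(1+o_p(1))/n$ and $\max_i|\omega_i|/|\omega|\le(\min_jn_j)^{-1/2}=o_p(1)$.

Given $\gamma$ and the forcing variables, $T=\sum_i\omega_iU_i/|\omega|$ is a sum of independent centered terms. Its variance is at most $\sigma^2$, and the absolute third moments sum to $o_p(1)$. Lindeberg's comparison with a normal variable gives, for each $y>0$,

$$\Pr(\pm T\ge y\sigma)\le\Phi(-y)+o(1). \tag{A.6}$$

Under the null, the left side of (2.2) is at most $|\omega|T$. This proves the level claim.

When no cell is empty, $\sum_i|\omega_i|\le1$ and

$$\sum_i\omega_i\big(\nu^\circ(X_i)+\delta^\circ(X_i)W_i\big)=\langle\gamma,\nu^\circ+\delta^\circ\hat p\rangle,$$

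where $\hat p$ denotes the cell means of the test sample. Assumption 3.3 and Lemma A.3 now give (A.5).

Under an alternative, the left side of (2.2) is at least $|\omega|T$ plus the left side of (A.5). The power claim follows from (A.6). $\square$

**Proof of Theorem 4.1(i) and (ii):** Combine (A.2) with Lemmas A.4 and A.5. $\square$

**Proof of Theorem 3.1:** By (A.2), there are $(\mu_k,\tau_k)\in\mathcal A_k$, $k=0,1$, whose difference $(\nu,\delta)$ has $J_{\lceil(1+\varepsilon)n\rceil}\le\lambda^2+o(1)$. Restrict the hypotheses to these two points. The assumptions continue to hold.

*First, we choose a prior with a stable posterior mean.* Adding observations to stabilize a posterior is an idea used, for example, by Montanari (2008).

Fix an integer $L$ and put $\rho=(\lambda^2+2)/L$. Divide the range from $n$ to $\lceil(1+\varepsilon)n\rceil$ into $L$ nearly equal intervals. On one of them, $[m_-,m_+]$, $J_m$ increases by at most $(\lambda^2+o(1))/L$. For large $n$ there is thus a prior $\pi$ with

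$$n\,\mathbb E\|\bar f_{m_+}\|^2\le J_{m_-}+\rho .$$

Let $m_0$ be the midpoint of the interval, rounded to an integer. The posterior means form a martingale, and $n\mathbb E\|\bar f_{m_0}\|^2\ge J_{m_-}$. Hence

$$n\,\mathbb E\|\bar f_{m_+}-\bar f_{m_0}\|^2\le\rho. \tag{A.7}$$

*Second, we show that $\|\bar f_{m_0}\|$ is rarely large.* Apply Lemma A.4 to the restricted hypotheses with $m=m_-$. Choose the constant $\varepsilon$ of the algorithm so small that it uses only the first $(m_-+m_0)/2$ pairs. This gives $\|\hat\gamma\|\le1$ and

$$\sqrt n\,\langle\hat\gamma,f_p\rangle\ge\sqrt{J_{m_-}}-o_p(1).$$

Over the remaining pairs up to $m_0$, average $\langle\hat\gamma,\nu^\circ\rangle+\hat\gamma(X_i)\delta^\circ(X_i)W_i$. The average estimates $\langle\hat\gamma,f_p\rangle$ with mean squared error $O(d^2/n)=o(1/n)$. The posterior mean $\langle\hat\gamma,\bar f_{m_0}\rangle$ does at least as well, since the algorithm's randomization is independent of $p$ and the data. Therefore

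$$\sqrt n\,\|\bar f_{m_0}\|\ge\sqrt{J_{m_-}}-o_p(1).$$

The variable $n\|\bar f_{m_0}\|^2-J_{m_-}$ has mean at most $\rho$. Its negative part is bounded and tends to zero in probability. Markov's inequality, applied to its positive part, gives

$$\Pr\big(n\|\bar f_{m_0}\|^2>\lambda^2+2\sqrt\rho\big)\le\sqrt\rho+o(1). \tag{A.8}$$

*Third, we specify the outcomes.* Some realization of $\bar f_{m_0}$ has norm $O(n^{-1/2})$. Its sup norm is then $O((n\min_jq_j)^{-1/2})=o(1)$. As $d\to0$, it follows that $\nu$, $\nu^\circ$ and all $f_p$ tend to zero uniformly.

Put $\sigma_0=\sigma-d$ and

$$Y_i=\mu_0(X_i)+\tau_0(X_i)W_i+\sigma_0\zeta_i,$$

where $\zeta_i=\pm1$ is independent of $W_i$ given $X_i$. Under the null, $\zeta_i$ has conditional mean zero. Under the alternative, it has conditional mean $(\nu+\delta p)(X_i)/\sigma_0$.

The error under the alternative is $U_i=\sigma_0\zeta_i-\nu(X_i)-\delta(X_i)W_i$. It has conditional mean zero. For large $n$ its conditional variance is at most $\sigma_0^2+d^2/4\le\sigma^2$, and $|U_i|\le2\sigma$. Both laws are therefore allowed.

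By (A.2), changing the mean of $\zeta_i$ to $f_p(X_i)/\sigma_0$ changes the law of the sample by $o(1)$ in total variation. We make this change. We draw $p$ from $\pi$ under both hypotheses, and reveal $D_{m_0}$, whose first $n$ pairs belong to the sample.

*Fourth, we replace $f_p$ by its posterior mean.* The alternative outcomes can be generated from later treatments. Extend the sequence of pairs indefinitely, and mark each $i\le n$ independently with probability $\sqrt d$. Assign to each marked unit the next unused pair beyond $m_0$ in the same cell, and call its treatment $W_i'$. Draw $\zeta_i$ with mean

$$\frac{\nu^\circ(X_i)+\delta^\circ(X_i)W'_i/\sqrt d}{\sigma_0}\quad\text{if }i\text{ is marked},\qquad\frac{\nu^\circ(X_i)}{\sigma_0}\quad\text{otherwise}.$$

These means tend to zero uniformly. Given $p$ and $D_{m_0}$, the $\zeta_i$ are independent with means $f_p(X_i)/\sigma_0$, as required.

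Let $G$ be the event that all assigned pairs have index at most $m_+$, and that each cell holds at most $2nq_j$ of the first $n$ units. Since $\sqrt d\to0$ and $m_+-m_0$ has order $n$, Chernoff's inequality gives $\Pr(G^c)=o(1/n)$.

Let $f^*$ be the conditional expectation of $f_p$ given $D_{m_+}$, the marks and $\zeta$. On $G$, $\zeta$ is generated from $D_{m_+}$ and independent randomness, so $f^*=\bar f_{m_+}$. By Jensen's inequality and (A.7),

$$\sum_{i\le n}\mathbb E\Big(\mathbb E[f_p(X_i)\mid D_{m_0},\zeta_1,\dots,\zeta_{i-1}]-\bar f_{m_0}(X_i)\Big)^2\le\sum_{i\le n}\mathbb E\big(f^*-\bar f_{m_0}\big)^2(X_i)\le2\rho+o(1).$$

Define a surrogate alternative under which, given $D_{m_0}$, the $\zeta_i$ are independent with means $b_i=\bar f_{m_0}(X_i)/\sigma_0$. The divergence between random signs with means $a$ and $b$ is at most $(a-b)^2/(1-b^2)$. By the chain rule and Pinsker's inequality, the alternative is within $\sqrt\rho/\sigma+o(1)$ of the surrogate in total variation.

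*Finally, we bound the power against the surrogate.* Put $y=(\lambda^2+2\sqrt\rho)^{1/2}/\sigma$. By (A.1) and (A.8), $v=\sum_ib_i^2\le y^2+o(1)$ outside an event of probability $\sqrt\rho+o(1)$.

Condition on a value of $D_{m_0}$ outside that event. Since $\max_i|b_i|\to0$, the log likelihood ratio $\ell=\sum_i\log(1+b_i\zeta_i)$ is asymptotically $\mathcal N(v/2,v)$ under the surrogate. Let $c=\exp(yz_\alpha-y^2/2)$. The conditional power minus $c$ times the conditional size is at most

$$\mathbb E\big[(1-ce^{-\ell})_+\mid D_{m_0}\big]\le\Phi(y-z_\alpha)-c\alpha+o(1).$$

The inequality holds because the Gaussian value of the left side increases with $v$ and equals $\Phi(y-z_\alpha)-c\alpha\ge0$ at $v=y^2$.

The law of $D_{m_0}$ is the same under both hypotheses. Averaging over it gives

$$\inf_{p\in\mathcal P}\beta(\phi,p)\le\Phi(y-z_\alpha)+(1+1/\sigma)\sqrt\rho+o(1).$$

Let $n\to\infty$ and then $L\to\infty$. $\square$

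**Proof of Theorem 4.1(iii):** For the finitely many $k\ge1$ with $b_k=1/2+k\varepsilon/2<1$, define

$$\mathcal P_k=\{p\in\mathcal P:\beta(\phi,p)\ge b_k\},\qquad\lambda_k=\sigma\big(z_\alpha+\Phi^{-1}(b_k)\big).$$

Put $m=\lceil(1+\varepsilon/4)n\rceil$. Theorem 3.1, applied along subsequences, shows that $\liminf I_m(\mathcal P_k)\ge\lambda_k^2$. Here an empty class has infinite information.

Run Steps 1 and 2 for each nonempty $\mathcal P_k$ on the same training pairs, with $\varepsilon/4$ in place of $\varepsilon$. Merge the lists and run Step 3. For large $n$ this uses at most $(2+\varepsilon)n$ units.

The merged list satisfies the size condition of Lemma A.3, so Lemma A.4 holds for every $k$. Lemma A.5 then gives the level, and $\beta(\psi,p)\ge b_k-o(1)$ uniformly on $\mathcal P_k$. Every $p$ in the statement lies in some $\mathcal P_k$ with $b_k\ge\beta(\phi,p)-\varepsilon/2$. $\square$

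**Proof of Theorem 5.1:** Bounded monotone functions have $L^2(P)$ entropy $O(1/e)$ at radius $e$, uniformly in $P$ (Van der Vaart and Wellner, 1996, Theorem 2.7.5). The same is then true of $\mathcal P$. For bounded responses, least squares over a finite bounded set $\mathcal F$, based on $m$ observations, has risk $O(\min_{f\in\mathcal F}\|f-p\|^2+(1+\log|\mathcal F|)/m)$ (Györfi, Kohler, Krzyżak and Walk, 2002, Theorem 7.1).

Use a net of radius $m^{-1/3}$ and take cell averages of the fit. This gives $\|\hat p-p^\circ\|=O_p(m^{-1/3})$. Since $d=o(n^{-1/6})$, we can choose $m=o(n)$ with $\sqrt n\,d\,m^{-1/3}\to0$. The other $n-m$ units form the test sample.

The plug-in instrument is the point of smallest norm in a closed convex set, so $\langle\gamma,\nu^\circ+\delta^\circ\hat p\rangle\ge\|\gamma\|^2$ on $\mathcal D$. Also $\sqrt n\|\gamma\|\ge\sqrt{I(p)}-o_p(1)$. Hence

$$\frac{s(\gamma,p)}{\|\gamma\|}\ge\sqrt n\,\big(\|\gamma\|-d\,\|\hat p-p^\circ\|\big)\ge\sqrt{I(p)}-o_p(1).$$

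Lemma A.5 gives the level and the power. The last claim is Theorem 3.1 for the class $\{p_n\}$. $\square$

**Proof of Corollary 5.1:** (i) Suppose that, along a subsequence, the worst-case probability is at most some positive $\alpha<\Phi(-\lambda/2\sigma)$. The test that rejects when the estimate exceeds $\theta_0+t/2$ has level $\alpha$ and power at least $1-\alpha$. Theorem 3.1 gives $2z_\alpha\le\lambda/\sigma$, a contradiction.

(ii) Let $b=\sup_{(\mu,\tilde\tau)\in\mathcal S}\sum_i\omega_i(\mu(X_i)+\tilde\tau(X_i)W_i)$. Then (A.5) reads

$$t\sum_i\omega_iW_i\ge2b+(\lambda-o_p(1))|\omega| .$$

With probability tending to one, therefore,

$$|\hat\theta-\theta|\le t\,\frac{b+|T|\,|\omega|}{2b+(\lambda-o_p(1))|\omega|}.$$

Both claims follow from (A.6). $\square$

**Proof of Proposition 6.1:** Here $d\asymp w$ and $nd^6\asymp N^{1-7r}\to0$, so the conditions of Theorem 5.1 hold. By Corollary 5.1, it suffices to bound $I(p)$ away from zero.

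For affine functions $a$ and $b$, define

$$\Psi(a,b)=\int_{-1}^0\min_{0\le y\le c_0}\big(a(u)+b(u)y\big)^2du+\int_0^1\min_{c_1\le y\le1}\big(a(u)+b(u)y\big)^2du .$$

Suppose $\Psi(a,b)=0$ and $b\not\equiv0$. Then $-a/b$ is a rational function that is bounded near zero, so it has a limit there. But it is at most $c_0$ on the left and at least $c_1$ on the right, which is impossible. Thus $\Psi$ vanishes only at $a=b=0$. Continuity and homogeneity give $\Psi(a,b)\ge c^2b(0)^2$ for some $c>0$.

Let $h=N^{-1/5}\le w$. On $[-1,1]$, the functions $\nu(hu)$ and $\delta(hu)$ are within $Bh^2$ of their affine Taylor approximations, and $\delta(0)=t$. Hence

$$\sqrt{I(p)}\ge\Big(\frac{nh}{2w}\Big)^{1/2}\big(ct-2\sqrt2\,Bh^2\big).$$

Since $nh/w\asymp N^{4/5}$, this is bounded away from zero for large $C$. $\square$

**Proof of Proposition 6.2:** Since $r<1/6$, we can choose $k$ with $(2-2r)/5<k<1/2-r$. Let $K=\lceil n^k\rceil$ and $p_0(x)=1/4+x/2$. For signs $s_1,\dots,s_K$, define

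$$p_s(x)=p_0(x)+s_j\,\frac{\sin(2\pi Kx)}{4\pi K},\qquad\frac{j-1}K\le x\le\frac jK .$$

These functions increase from $1/4$ to $3/4$. Let $\mathcal P$ be the set of all of them.

On each of the $K$ intervals, $\nu+tp_0$ is within $B/K^2$ of an affine function. One period of the sine is at positive distance from the affine functions. Therefore $\|\nu+tp_s\|\ge ct/K-B/K^2$ for some $c>0$. As $tK\to\infty$ and $\sqrt n\,t/K\to\infty$, we get $\inf_sI(p_s)\to\infty$. The plug-in test with $\hat p=p_s^\circ$ has power tending to one.

For the second claim, take independent uniform signs and $(\nu,\delta)=(-tp_0,t)$, which lies in $\mathcal D$ for large $n$. Changing one sign changes the law of $D_{2n}$ by a divergence of $O(nK^{-3})$. This bounds the mutual information between $s_j$ and $D_{2n}$. By Pinsker's inequality, $\mathbb E(\mathbb E[s_j\mid D_{2n}])^2=O(nK^{-3})$. Consequently

$$I_{2n}(\mathcal P)\le nt^2\,\mathbb E\|\bar p_{2n}-p_0\|^2=O(n^2t^2K^{-5})\to0 .$$

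Apply Theorem 3.1 with $\lambda=0$. $\square$
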